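# The Price of Unit-Norm Codes in Gaussian Kernel Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Autoencoder (AE) of Esser, Fleissner and Ghoshdastidar is designed as a non-parametric model that improves with unlabelled data. It requires every training code to have unit norm. We determine what this constraint costs for the Gaussian kernel, on $n$ random points in fixed dimension $d$. Firstly, with two-dimensional codes, every encoder of norm $\exp(o(n^{1/d}))$ is asymptotically a plane wave, that is, a linear projection wrapped around the circle. The squared norm needed to approximate a given representation is $\Theta(\sqrt n)$ for plane waves, $\exp(\Theta(n^{1/d}))$ for quadratic phases, and $\exp(\Theta(n^{1/d}\log n))$ for everything else. For $d=1$ and a phase of degree $k\ge3$, the exponent is $(\frac12-\frac1k+o(1))\,n\log n$. Secondly, with three or more code dimensions, every continuous representation costs only $\Theta(\sqrt n)$. We deduce a sharp threshold for consistency of the trained AE, and show that more unlabelled data can increase its error.

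## 1 Introduction

Kernel methods are attractive because a universal kernel imposes no parametric form on the learned function. Esser, Fleissner and Ghoshdastidar (2023), henceforth EFG, bring this idea to representation learning. Their Kernel AE composes an encoder and a decoder from reproducing kernel Hilbert spaces (RKHS) and penalises both norms. They state a generalisation bound (their Theorem 7) and conclude that the model benefits from more unlabelled data. We ask how far such guarantees can be taken.

**Unit-norm codes.** To stop the encoder from shrinking to zero, EFG constrain all training codes to the unit sphere of $\mathbb R^h$. Their classification experiments use $h=2$ and include the Gaussian kernel. The constraint looks harmless, because a Gaussian encoder can interpolate arbitrary codes.

**Rigidity.** However, each new datapoint adds a nonlinear equation, and Gaussian RKHS functions are entire. We show that these equations propagate to a complex ball of radius about $n^{1/(2d)}$. For $h=2$ the encoder has no zeros in this ball, which forces its phase to be almost affine. *With two-dimensional codes, the Gaussian Kernel AE therefore becomes a parametric model as the sample grows.* No sharper generalisation bound can repair this, because the hypothesis class itself loses its good elements.

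**Contributions.**

1. *Rigidity.* We prove convergence to plane waves, at a rate that is optimal up to logarithms (Theorem 1).
2. *Matching bounds.* We find the norm needed to approximate any continuous representation, for every $h\ge2$ (Theorem 2), with exact exponents for $d=1$ (Theorem 3).
3. *Learning.* We give constant lower bounds on reconstruction and downstream errors for $h=2$ (Theorem 4), and characterise consistency (Theorem 5).

**Related Work.** Laforgue et al. (2019) prove an $n^{-1/2}$ estimation bound for kernel autoencoders without the constraint. The Gaussian RKHS contains no nonzero constants or polynomials (Steinwart et al. 2006; Minh 2010; Dette and Zhigljavsky 2021). The order $\sqrt n$ for interpolating a constant appears, for special designs in one dimension, in Xu and Stein (2017). These closest results concern *prescribed* function values. Here only the modulus is prescribed, and the learner may choose the directions that minimise the norm.

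Our rigidity theorem is a finite-sample relative of Hadamard's theorem on zero-free entire functions. We also borrow three ideas: Remez inequalities for discrete sets (Yomdin 2011), zero flipping from phase retrieval (Walther 1963; Wellershoff 2022), and the generation of rotation-valued maps by Lie brackets (Pressley and Segal 1986; Li and Khaneja 2006).

**Notation.** The points $x_1,\dots,x_n$ are drawn independently from a distribution $P$ on $V=[-b,b]^d$, whose density is bounded above and below by positive constants. We put
$$\nu=n^{1/d},\qquad r_0=\max(1,b\sqrt d).$$
Coordinates are written $x^{(j)}$, the Euclidean norm is $|\cdot|$, and $|u|_V=\sup_V|u|$. The space $\mathcal H$ is the RKHS of $e^{-|x-y|^2/2}$. Other fixed bandwidths only change constants. For $f\in\mathcal H^h$ we set $\|f\|^2=\sum_j\|f_j\|^2_{\mathcal H}$.

When $h=2$ we identify $f$ with $f_1+\mathrm if_2$ and define
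$$\Phi_k=\{e^{\mathrm ip}: p\text{ a real polynomial of degree at most }k\}.$$
Elements of $\Phi_1$ are *plane waves*, and distances to $\Phi_k$ are measured in $|\cdot|_V$. Constants $c,C>0$ may depend on $P$ and on the fixed objects in a statement, but never on $n$. All statements are for sufficiently large $n$, and "w.h.p." means with probability tending to one.

## 2 Encoders under the Unit-Norm Constraint

We first recall Definition 3 of EFG.

**Definition 1 (Kernel AE).** An encoder $f\in\mathcal H^h$ is *admissible* if $|f(x_i)|=1$ for all $i$. The trained Kernel AE is any minimiser $(\hat f,\hat g)$ of
$$\sum_{i=1}^n|x_i-g(f(x_i))|^2+\lambda_n\big(\|f\|^2+\|g\|^2\big)$$
over admissible $f$ and decoders $g:\mathbb R^h\to\mathbb R^d$ with components in the Gaussian RKHS on $\mathbb R^h$.

Averaging the loss instead of summing it corresponds to replacing $\lambda_n$ by $n\lambda_n$.

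### 2.1 Rigidity on the Circle

**Theorem 1 (Rigidity of Circle-Valued Encoders).** *Let $h=2$. There is $c>0$ such that, with probability at least $1-e^{-cn}$, every admissible $f$ satisfies the following.*

1. *If $\delta:=\sqrt{\log(2\|f\|)/\nu}\le c$, then $\operatorname{dist}(f,\Phi_1)\le C\delta\log(1/\delta)$.*
2. *For fixed $k\ge1$ and $\alpha\in(0,\frac12)$, if $\|f\|^2\le\nu^{c\alpha\nu}$, then*
$$\operatorname{dist}(f,\Phi_k)\le C\nu^{1-(k+1)(1/2-\alpha)}\log\nu .$$

*Conversely, w.h.p. some admissible $f$ has $\|f\|^2\le Cn^{3/2}$ and $\operatorname{dist}(f,\Phi_1)\ge c\,n^{-1/(2d)}$.*

Thus all admissible encoders of polynomial norm lie within $O(n^{-1/(2d)}\log^{3/2}n)$ of a plane wave, and the power of $n$ is optimal. The statement does not involve the decoder, the loss or the optimisation algorithm.

**Remark 1 (De-noising Kernel AE).** Parts 1 and 2 only use that the input distribution dominates a multiple of Lebesgue measure on $V$. They therefore apply to the de-noising AE of EFG with Gaussian noise, whatever the distribution of the clean data.

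### 2.2 The Price of a Representation

We next ask how large the norm must be to escape this rigidity.

**Definition 2 (Price).** For a continuous target $f^*:V\to S^{h-1}$ and $\varepsilon>0$, let
$$\Pi_n=\inf\{\|f\|^2: f\text{ admissible},\ |f-f^*|_V\le\varepsilon\}.$$

**Theorem 2 (Price of Every Representation).** *Fix $h\ge2$, a target $f^*$, and a sufficiently small $\varepsilon>0$. Then w.h.p.:*

1. *If $h\ge3$, or if $h=2$ and $f^*\in\Phi_1$, then $\Pi_n=\Theta(\sqrt n)$.*
2. *If $h=2$ and $f^*\in\Phi_2\setminus\Phi_1$, then $\log\Pi_n=\Theta(n^{1/d})$.*
3. *If $h=2$ and $f^*\notin\Phi_2$, then $\log\Pi_n=\Theta(n^{1/d}\log n)$.*

*Moreover, w.h.p. every admissible encoder has $\|f\|^2\ge c\sqrt n$, with $c$ independent of $h$.*

Arbitrary codes can be memorised at norm $\exp(O(n^{1/d}\log n))$ (Lemma 3). Up to the constant in the exponent, a cubic phase is therefore as expensive as memorisation. The case $h\ge3$ differs because rotations of $\mathbb R^h$ no longer commute, so products of rotations by affine angles approximate every representation.

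In one dimension we can identify the constant in the exponent.

**Theorem 3 (Exact Exponents).** *Let $d=1$, $h=2$ and $f^*=e^{\mathrm ip}$, where $p$ is a real polynomial of degree $k\ge3$. Fix a sufficiently small $\varepsilon>0$. For any $n$ distinct points of $V$,*
$$\log\Pi_n=\Big(\frac12-\frac1k+o(1)\Big)\,n\log n .$$

**Remark 2 (The Bound of EFG).** Theorem 7 of EFG concerns admissible encoders with $\|f\|\le\omega_1$, and its error term includes $\lambda\omega_1^2$. By Theorem 2, this class is w.h.p. empty unless $\omega_1^2\ge c\sqrt n$. For the Gaussian kernel, that bound therefore cannot be read as an $n^{-1/2}$ rate at fixed $\omega_1$.

## 3 Error Bounds for the Trained Autoencoder

Comparing the minimiser with a cheapest admissible encoder and the zero decoder gives, w.h.p.,
$$\|\hat f\|^2+\|\hat g\|^2\le r_0^2\,n/\lambda_n+C\sqrt n. \tag{1}$$
For $h=2$, the trained encoder therefore approaches $\Phi_1$ whenever $\lambda_n\ge\exp(-o(n^{1/d}))$. To bound its error we must also rule out that the decoder magnifies small deviations from a plane wave. For a measurable target $Y:V\to\mathbb R^m$, define the truncated risk
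$$\mathcal L_Y(f,g)=\mathbb E\min\{1,|Y(x)-g(f(x))|^2\}.$$
We write $\mathcal L$ for the reconstruction risk, where $Y(x)=x$.

### 3.1 Lower Bound for Reconstruction and Downstream Tasks

**Definition 3 (Non-Algebraic Target).** We call $Y$ *non-algebraic* if the following holds for every nonconstant real polynomial $p$. There are interior points $x',x''$ of $V$, at which $Y$ is continuous and $\nabla p\ne0$, such that $p(x')=p(x'')$ and $Y(x')\neq Y(x'')$.

For $d\ge2$, both $Y(x)=x$ and the label $Y(x)=\mathbf 1\{x^{(2)}>\sin x^{(1)}\}$ are non-algebraic (Appendix D.1).

**Theorem 4 (Constant Error with Two-Dimensional Codes).** *Let $h=2$, $\beta>0$, and let $Y$ be non-algebraic. There is $c>0$ such that w.h.p. $\mathcal L_Y(f,g)\ge c$, simultaneously for all admissible $f$ with $\|f\|\le n^\beta$ and all maps $g$ with*
$$|g(z)-g(z')|\le n^\beta|z-z'|^{1/2}\quad\text{whenever }|z-z'|\le1 .$$

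The condition on $g$ covers Gaussian, Laplacian and linear predictors of polynomial norm. By (1), the theorem applies to the trained AE whenever $1/\lambda_n$ is bounded by a polynomial in $n$.

### 3.2 Threshold for Consistency

Both the restriction to $h=2$ and the polynomial scale are necessary.

**Theorem 5 (Consistency of the Kernel AE).** *Let $d,h\ge2$ and $n^{-\log n}\le\lambda_n\le1$. Then $\mathcal L(\hat f,\hat g)\to0$ in probability if and only if*
$$h\ge3\qquad\text{or}\qquad\frac{\log(1/\lambda_n)}{\log n}\to\infty .$$

**Corollary 1 (More Unlabelled Data Can Hurt).** *Let $d\ge2$ and $h=2$. There is $c>0$ such that, for every $\varepsilon>0$, there are a fixed penalty $\lambda$ and a sample size $n_0$ with the following properties. At $n=n_0$, the risk is at most $\varepsilon$ with probability at least $1-\varepsilon$. As $n\to\infty$, the risk is w.h.p. at least $c$.*

## 4 Discussions and Outlook

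**Remedies.** The rigidity needs three ingredients, and changing any one of them removes it. One can take $h\ge3$. One can replace the constraint by the normalisation $f/|f|$, after which universality gives a price that is bounded in $n$. One can also use a Laplacian encoder, whose RKHS on $V$ contains every smooth function.

**Scope.** Our results are asymptotic in $n^{1/d}$, with fixed dimension and bandwidth. They do not predict performance on small high-dimensional datasets. The exact constants in the exponents of Theorem 2 remain open for $d\ge2$.

# Appendix

The appendix contains (A) standard tools, (B) lemmas on admissible encoders, (C) the proofs for Section 2, and (D) the proofs for Section 3.

## A Standard Tools

**(T1) Gaussian RKHS** (Steinwart et al. 2006; Minh 2010). The space $\mathcal H$, or its complexification, consists of the functions $u=e^{-|x|^2/2}\sum_aq_ax^a$ for which
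$$\|u\|^2=\sum_aa!\,|q_a|^2=(2\pi)^{-d/2}\int|\hat u(\xi)|^2e^{|\xi|^2/2}d\xi$$
is finite. Here $\hat u$ is the unitary Fourier transform. By Cauchy–Schwarz, $u$ is $\|u\|$-Lipschitz on $\mathbb R^d$ and extends to an entire function with $|u(z)|\le\|u\|e^{|\operatorname{Im}z|^2}$.

**(T2) Remez inequality** (Brudnyi and Ganzburg 1973). For a real polynomial $p$ of degree at most $m$ and a measurable $E\subset V$ of positive volume,
$$|p|_V\le\big(4d\operatorname{vol}(V)/\operatorname{vol}(E)\big)^m\sup_E|p|.$$

**(T3) Bernstein's inequalities.** A polynomial $p$ of degree at most $m$ is bounded by $C^m|p|_V$ on the unit polydisc. Hence its coefficients obey the same bound, and $|p(z)|\le(CR)^m|p|_V$ for $|z|\le R$ and $R\ge1$. In one real variable, $|p'(0)|\le(m/s)\sup_{[-s,s]}|p|$.

**(T4) Cauchy estimate.** Let $G$ be holomorphic and bounded by $K$ on the complex ball of radius $\rho$. For $|z|\le\rho/2$, it differs from its Taylor polynomial of degree less than $m$ by at most $2K(|z|/\rho)^m$.

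**(T5) VC inequality** (Devroye and Lugosi 2001). The sets $\{x\in V:q(x)>0\}$ with $\deg q\le m$ have VC dimension at most $(m+1)^d$. With probability at least $1-e^{-2nt^2}$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(m+1)^d/n}+t$.

## B Lemmas on Admissible Encoders

The first two lemmas give the lower bounds.

**Lemma 1 (Propagation).** *There are $a,c_0>0$ such that, with $N=\lfloor c_0\nu\rfloor$, the following holds with probability at least $1-e^{-cn}$ for every $h$. Let $f$ be admissible with $\|f\|\le\omega$, and suppose that $R:=a\sqrt N\,\omega^{-2/N}\ge1$. Then*
$$G(z):=\sum_jf_j(z)^2-1\quad\text{satisfies}\quad|G(z)|\le8\cdot2^{-N}\quad(z\in\mathbb C^d,\ |z|\le R).$$
*For $d=1$ this also holds with $N=n$, for any distinct points of $V$.*

*Proof.* For small $c_0$, (T5) and the density lower bound give the following with the stated probability. Every set $\{x\in V:q>0\}$ with $\deg q\le2N$ that contains no sample point has volume at most $\operatorname{vol}(V)/2$.

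Let $p$ be a real polynomial of degree less than $N$, and put $t=\max_{x_i\in V}|p(x_i)|$. Taking $q=p^2-t^2$ shows that $|p|\le t$ on half of $V$. By (T2) and (T3), there is a constant $A\ge4$ with
$$|p(z)|\le(AR)^Nt\qquad(|z|\le R). \tag{2}$$

Admissibility implies $\omega\ge1$. By (T1), $|G|\le K:=2\omega^2e^{2N}$ on the ball of radius $\sqrt N$. Let $p$ be the Taylor polynomial of $G$ of degree less than $N$. Since $G(x_i)=0$, (T4) gives $t\le2K(r_0/\sqrt N)^N$. Set $a=1/(2e^2Ar_0)$, so that $R\le\sqrt N/2$. Then (2) and (T4) give, for $|z|\le R$,
$$|G(z)|\le4K\big(Ar_0R/\sqrt N\big)^N=8\cdot2^{-N}.$$

For $d=1$ and $N=n$, apply the maximum principle to $G(z)/\prod_i(z-x_i)$. This yields
$$|G(z)|\le K\Big(\frac{R+r_0}{\sqrt n-r_0}\Big)^n\le K\big(4r_0R/\sqrt n\big)^n,$$
and the same conclusion follows. ∎

**Lemma 2 (Holomorphic Phase).** *In Lemma 1, let $h=2$, $R\ge2r_0$ and $\ell=\log(2\omega)$. There is a holomorphic function $\theta$ on $|z|\le R$, real at real points, with*
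$$|f-e^{\mathrm i\theta}|_V\le8\cdot2^{-N},\qquad|\operatorname{Im}\theta(z)|\le\ell+|\operatorname{Im}z|^2. \tag{3}$$
*Its homogeneous parts satisfy $|\theta_j(z)|\le2(\ell+R^2)(|z|/R)^j$ for $j\ge1$. Consequently,*
$$\big|f-e^{\mathrm i(\theta_0+\dots+\theta_k)}\big|_V\le8\cdot2^{-N}+4(\ell+R^2)(r_0/R)^{k+1}. \tag{4}$$

*Proof.* On the ball we have $(f_1+\mathrm if_2)(f_1-\mathrm if_2)=1+G$ and $|G|\le\frac12$. Hence $u=(f_1+\mathrm if_2)/\sqrt{1+G}$ is holomorphic and zero-free, and we may write $u=e^{\mathrm i\theta}$. At real points $|u|=1$, so $\theta$ is real there, and $|f-u|=\big||f|-1\big|\le|G|$.

By (T1), $-\operatorname{Im}\theta=\log|u|\le\ell+|\operatorname{Im}z|^2$. The identity $\theta(\bar z)=\overline{\theta(z)}$ gives the opposite inequality.

For a complex unit vector $v$ and $j\ge1$,
$$\theta_j(v)R^j=\frac{\mathrm i}{\pi}\int_0^{2\pi}\operatorname{Im}\theta(Re^{\mathrm it}v)\,e^{-\mathrm ijt}\,dt .$$
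This bounds $\theta_j$, and summing over $j>k$ gives (4). ∎

The next two lemmas give the constructions.

**Lemma 3 (Interpolation and Repair).** *There is $C_1$ such that, with probability at least $1-C/n$, any values $y_1,\dots,y_n$ are interpolated by some $u\in\mathcal H$ with $\|u\|\le n^{C_1\nu}\max_i|y_i|$.*

*On this event, let $f^\circ\in\mathcal H^h$ and $T:V\to S^{h-1}$ satisfy $|f^\circ-T|_V\le n^{-(C_1+1)\nu}$. Then some admissible $f$ has $|f-f^\circ|_V\le\|f-f^\circ\|\le\sqrt h\,n^{-\nu}$.*

*Proof.* Let $D=\lceil\nu\rceil$. The polynomials of degree less than $D$ in each variable form a space of dimension at least $n$. Choose $p_i$ in this space that vanishes at all $x_j$ with $j\ne i$, depends measurably on those points only, and has $|p_i|_V=1$.

By (T2), the subset of $V$ on which $|p_i|\le n^{-2dD}$ has volume at most $4d\operatorname{vol}(V)/n^2$. Independence and the density upper bound show that $|p_i(x_i)|>n^{-2dD}$ for all $i$, with probability at least $1-C/n$. Put
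$$u(x)=\sum_iy_i\,e^{(|x_i|^2-|x|^2)/2}\,p_i(x)/p_i(x_i).$$
By (T1) and (T3), $\|e^{-|x|^2/2}p_i\|^2\le D^dC^{2dD}D^{dD}$. This proves the first claim. For the second, interpolate the components of $T(x_i)-f^\circ(x_i)$ and add the result to $f^\circ$. ∎

We repeatedly use the following observation. For fixed $k$, an error $e^{O(M)}M^{-M/k}$ with $M=\lceil C'\nu\rceil$ is small enough for this repair as soon as $C'>kd(C_1+1)$.

**Lemma 4 (Polynomial Phases).** *Let $M=\lceil3d(C_1+1)\nu\rceil$. Let $p$ be a real polynomial, which may depend on $n$, such that*
$$K:=\sup_{|z|^2\le M}\exp\big(-\operatorname{Im}p(z)-|\operatorname{Im}z|^2\big)=e^{O(\nu)}.$$
*On the event of Lemma 3, some admissible $f$ has $\|f\|^2\le CK^2n^{3/2}$ and $|f-e^{\mathrm ip}|_V\le3n^{-\nu}$.*

*Proof.* Write $z\cdot z=\sum_j(z^{(j)})^2$. The function $Q=e^{\mathrm ip+z\cdot z/2}=\sum_aq_az^a$ satisfies $|Q(z)|\le Ke^{|z|^2/2}$ for $|z|^2\le M$. Let $f^\circ=e^{-|x|^2/2}\sum q_ax^a$, where the sum is over monomials of total degree less than $M$. By (T4),
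$$|f^\circ-e^{\mathrm ip}|_V\le2Ke^{M/2}(r_0/\sqrt M)^M,$$
so $f^\circ$ can be repaired. Cauchy's inequality on the torus $|z^{(j)}|=\sqrt{a_j}$ and Stirling's bound give
$$a!\,|q_a|^2\le K^2\prod_{j:\,a_j>0}a_j!\,(e/a_j)^{a_j}\le K^2(e\sqrt M)^d .$$
There are at most $M^d$ terms, and $K\ge1$. The norm bound follows. ∎

## C Proofs for Rigidity and Price

### C.1 Proof of Theorem 1

We work on the event of Lemma 1 and take $\omega=\|f\|$.

**Part 1.** For small $c$, the assumption gives $\ell\le N$ and hence $R=\Theta(\sqrt\nu)$. Put $t=\sqrt\ell$ and $\tau=t/R=\Theta(\delta)$. Decreasing $c$, we may assume $\tau\le\frac14$. For $k=2$, the right side of (4) is $O(1/R)=O(\delta)$. It remains to bound $\theta_2$.

Fix a real unit vector $v$ and write $\theta(\zeta v)=\sum_jc_j\zeta^j$. The coefficients are real, and $|c_j|\le4R^{2-j}$ for $j\ge1$. Let $\varphi$ be the truncation at degree $m=\lceil2\log_2(1/\tau)\rceil$. For real $|s|\le R/4$, the truncation error at $s+\mathrm it$ is at most $4R^22^{-m}\le4t^2$.

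By (3), the polynomial $s\mapsto\operatorname{Im}\varphi(s+\mathrm it)$ is therefore bounded by $6t^2$ on $[-R/4,R/4]$. Now (T3) gives $|\operatorname{Im}\varphi'(\mathrm it)|\le24mt\tau$. On the other hand,
$$|\operatorname{Im}\varphi'(\mathrm it)-2c_2t|\le4t\sum_{j\ge4}j\tau^{j-2}\le Ct\tau^2 .$$
Hence $|\theta_2(v)|=|c_2|\le12m\tau+C\tau^2\le C\delta\log(1/\delta)$, as required.

**Part 2.** Choose $c$ with $c\nu\le N$. Then $R\ge a\sqrt N\nu^{-\alpha}$ and $\ell+R^2\le C\nu\log\nu$, so (4) gives the claim.

**Converse.** Apply Lemma 4 to $p(x)=|x|^2/\sqrt\nu$. Here $|\operatorname{Im}p(z)|\le2\sqrt{M/\nu}\,|\operatorname{Im}z|$ on $|z|^2\le M$, so $K\le e^{M/\nu}=O(1)$.

Let $v=(b,0,\dots,0)$. The expression $u(v)u(-v)-u(0)^2$ vanishes on $\Phi_1$ and is $4$-Lipschitz on unimodular functions. For $u=e^{\mathrm ip}$ it equals $e^{2\mathrm ib^2/\sqrt\nu}-1$. Thus $\operatorname{dist}(e^{\mathrm ip},\Phi_1)\ge c/\sqrt\nu$, and the error $3n^{-\nu}$ of Lemma 4 is negligible in comparison. ∎

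### C.2 Proof of Theorem 2

A *trigonometric sum* is a finite sum $\sum_wc_we^{\mathrm iw\cdot x}$ with frequencies $w\in\mathbb R^d$.

**Lemma 5.** *For $h\ge3$, every continuous $f^*:V\to S^{h-1}$ is a uniform limit of trigonometric sums with values in $S^{h-1}$.*

*Proof.* Consider finite products of maps $x\mapsto\exp(l(x)A)$, with $l$ affine and $A$ skew-symmetric. Their entries are trigonometric sums. Let $\mathcal G$ be the closure of this group in $C(V,SO(h))$. Let $\mathfrak g$ be the closed set of continuous skew-symmetric fields $B$ with $e^{tB}\in\mathcal G$ for all real $t$. The limits
$$e^{B+B'}=\lim_m\big(e^{B/m}e^{B'/m}\big)^m,\qquad e^{[B,B']}=\lim_m\big(e^{B/m}e^{B'/m}e^{-B/m}e^{-B'/m}\big)^{m^2}$$
are uniform on bounded sets of matrices, so $\mathfrak g$ is a Lie algebra.

Put $E_{jk}=e_je_k^T-e_ke_j^T$. Since $h\ge3$, for $j\ne k$ there is a third index $s$, and $[pE_{js},qE_{sk}]=pqE_{jk}$. By induction on the degree, $\mathfrak g$ contains all polynomial skew-symmetric fields. By Weierstrass' theorem it contains all continuous ones.

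Take $m$ so large that $u_j(x)=f^*(jx/m)$ and $u_{j+1}(x)$ are never antipodal for $0\le j<m$. Let $\gamma_j(x)$ be the angle between them. Then $u_{j+1}=e^{B_j}u_j$ for the continuous field
$$B_j=\frac{\gamma_j}{\sin\gamma_j}\big(u_{j+1}u_j^T-u_ju_{j+1}^T\big).$$
Hence $f^*(x)=U(x)f^*(0)$ for some $U\in\mathcal G$, which proves the lemma. ∎

**Upper bound in Part 1.** Choose a sphere-valued trigonometric sum $T$ within $\varepsilon/2$ of $f^*$. For $h\ge3$ use Lemma 5, and for a plane wave take $T=f^*$. With $M$ as in Lemma 4, put
$$v(x)=e^{-|x|^2/2}\sum_{j<M}\frac{(|x|^2/2)^j}{j!},\qquad u(x)=v(x/\sqrt2).$$
Since $0\le1-u\le(|x|^2/4)^M/M!$, the function $f^\circ=uT$ is close enough to $T$ to be repaired.

The coefficient of $x^{2a}$ in the polynomial factor of $v$ is either $\prod_j(2^{a_j}a_j!)^{-1}$ or zero. Therefore
$$\|v\|^2\le\Big(\sum_{m<M}\binom{2m}{m}4^{-m}\Big)^d\le(1+2\sqrt M)^d\le C\sqrt n .$$
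The Fourier formula in (T1), together with $|\xi+w|^2/2\le|\xi|^2+|w|^2$, gives $\|e^{\mathrm iw\cdot x}u\|^2\le2^{d/2}e^{|w|^2}\|v\|^2$. As $T$ is fixed, $\|uT\|^2\le C\sqrt n$.

**Upper bound in Part 2.** A fixed quadratic has $K=e^{O(\nu)}$ in Lemma 4.

**Upper bound in Part 3.** Since $V$ is convex, $f^*$ has a continuous phase. Choose a polynomial $p$, of degree at most some $k\ge2$, with $|e^{\mathrm ip}-f^*|_V\le\varepsilon/2$. Let $M=\lceil C'\nu\rceil$ with $C'>kd(C_1+1)$.

The function $Q=e^{\mathrm ip+z\cdot z/2}$ is bounded by $e^{O(M)}$ on the ball of radius $M^{1/k}$. Truncating it as in Lemma 4 gives an error $e^{O(M)}M^{-M/k}$ on $V$, which can be repaired. The Taylor coefficients of the fixed entire function $Q$ are bounded, so $\|f^\circ\|^2\le CM^dM^M=e^{O(\nu\log n)}$.

**Lower bound for all encoders.** Suppose $\|f\|^2\le2^N$. Lemma 1 with $\omega^2=2^N$ shows that $|f|^2\ge\frac12$ on the real ball of radius $a\sqrt N/2$. By (T1) and Plancherel's theorem,
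$$\|f\|^2\ge(2\pi)^{-d/2}\int_{\mathbb R^d}|f|^2\ge cN^{d/2}\ge c'\sqrt n .$$
If $\|f\|^2>2^N$, the bound is immediate.

**Lower bounds in Parts 2 and 3.** Each $\Phi_k$ is closed. Indeed, on the convex set $V$, uniform convergence of circle-valued maps implies uniform convergence of their phases, after shifting by multiples of $2\pi$. Thus $f^*$ has positive distance from $\Phi_1$ in Part 2, and from $\Phi_2$ in Part 3. Take $\varepsilon$ below half this distance.

In Part 2, Theorem 1(1) then forces $\delta$ to be bounded below, that is, $\log(2\|f\|)\ge c\nu$. In Part 3, Theorem 1(2) with $k=2$ and $\alpha=1/12$ forces $\|f\|^2>\nu^{c\nu/12}$. ∎

### C.3 Proof of Theorem 3

**Lower bound.** Take $\varepsilon<\operatorname{dist}(e^{\mathrm ip},\Phi_{k-1})$ and fix $0<\alpha<\frac12-\frac1k$. Use Lemma 2 with $N=n$ and $\omega^2=n^{\alpha n}$, so that $R=an^{1/2-\alpha}$. By (4), every admissible $f$ with $\|f\|\le\omega$ has
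$$\operatorname{dist}(f,\Phi_{k-1})\le Cn^{1-k(1/2-\alpha)}\log n\to0 .$$
Hence $\Pi_n\ge n^{\alpha n}$ for large $n$.

**Upper bound.** We first construct the squared modulus, and then choose the phase by flipping zeros. Adding a point if necessary, assume that $n$ is even. Put
$$\rho=n^{1/k}/\log n,\qquad w(z)=\prod_i(z-x_i),\qquad S=S_0+\rho^{-n}w,$$
where $S_0$ is the polynomial of degree less than $n$ interpolating $e^{x^2}$ at the sample. Then $S(x_i)=e^{x_i^2}$.

*Step 1: location of the zeros.* Hermite's remainder formula on the circle of radius $\sqrt n$ gives
$$|S_0(z)-e^{z^2}|\le(C\rho/\sqrt n)^n\qquad(|z|\le2\rho). \tag{5}$$
Fix $\eta\in(0,\frac12]$ and note that $\rho^2=o(n)$. For $|z|\le(1-\eta)\rho$ we have $\rho^{-n}|w|\le(1-\eta/2)^n$. Hence, uniformly on this disc,
$$e^{-z^2}S(z)\to1. \tag{6}$$
On the circle $|z|=(1+\eta)\rho$ we have $|S_0|\le e^{o(n)}<(1+\eta/2)^n\le\rho^{-n}|w|$. The maximum principle for $S_0/w$ extends $|S_0|<\rho^{-n}|w|$ to the exterior of the circle. Thus all $n$ zeros of $S$ have modulus $(1+o(1))\rho$, uniformly.

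Moreover, $S>0$ on $\mathbb R$. For $|x|\le\rho/2$ this follows from (6). For $\rho/2\le|x|\le2\rho$, both $S_0$ and $w$ are positive. For $|x|\ge2\rho$, the positive term $\rho^{-n}w$ dominates.

Write the zeros as $\rho/u_j$ and $\rho/\bar u_j$ for $j\le n/2$, where $u_j=(1+o(1))e^{\mathrm i\gamma_j}$.

*Step 2: distribution of the zeros.* On $|z|\le\rho/2$,
$$\log\frac{S(z)}{S(0)}=-\sum_{l\ge1}\frac2l\Big(\frac z\rho\Big)^l\sum_j\operatorname{Re}u_j^l .$$
The left side is $O(\rho^2)$ by (6). Cauchy's inequality gives $\sum_j\operatorname{Re}u_j^l=O(\rho^2)$, and hence $\sum_j\cos(l\gamma_j)=o(n)$, for each fixed $l\ge1$. Let $v_j=(\operatorname{Im}u_j^l)_{l=1}^k\in\mathbb R^k$. The product formula for sines yields
$$\Gamma:=\sum_jv_jv_j^T=\tfrac n4I_k+o(n).$$

*Step 3: choice of signs.* Write $p=\sum_lp_lx^l$ and put $y=(-l\rho^lp_l)_{l=1}^k$. Then $|y|=O(\rho^k)=o(n)$. The numbers $t_j=v_j^T\Gamma^{-1}y$ are uniformly $o(1)$ and satisfy $\sum_jt_jv_j=y$.

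The polytope $\{t\in[-1,1]^{n/2}:\sum_jt_jv_j=y\}$ is therefore nonempty. Any vertex has at most $k$ coordinates different from $\pm1$. Rounding these gives signs $s_j$ with $\sum_js_jv_j=y+O(1)$.

*Step 4: the encoder.* Let $\tilde u_j=u_j$ if $s_j=1$, and $\tilde u_j=\bar u_j$ otherwise. Define
$$f(x)=e^{\mathrm ip_0}e^{-x^2/2}\sqrt{S(0)}\prod_{j\le n/2}(1-\tilde u_jx/\rho).$$
Then $|f(x)|^2=e^{-x^2}S(x)$. Hence $f$ is admissible, and $|f|\to1$ uniformly on $V$ by (6). Its phase on $V$ is
$$p_0-\sum_{l\ge1}\frac{x^l}{l\rho^l}\sum_js_j\operatorname{Im}u_j^l=p(x)+O(1/\rho)+O(n/\rho^{k+1})=p(x)+o(1).$$
Finally, the coefficient of $x^m$ in the polynomial factor has modulus at most $2^{n/2+1}(2/\rho)^m$. Since $m!\le n^m$ and $m\le n/2$, (T1) gives
$$\|f\|^2\le C^n(n/\rho^2)^{n/2}=\exp\Big(\big(\tfrac12-\tfrac1k\big)n\log n+O(n\log\log n)\Big).\qquad∎$$

## D Proofs of the Error Bounds

### D.1 Proof of Theorem 4

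**Lemma 6.** *Let $Y$ be non-algebraic and $k\ge1$. Then $\mathbb E\min\{1,|Y-\psi(p)|^2\}$ is bounded away from zero, over all measurable $\psi$ and all polynomials $p$ of degree at most $k$.*

*Proof.* Suppose that the error of a sequence $(p_m,\psi_m)$ tends to zero. Changing $\psi_m$, we may normalise $p_m(0)=0$ and $|p_m|_V=1$. A subsequence then converges to a nonconstant polynomial $p$. Take $x',x''$ from Definition 3 and put $4\Delta=|Y(x')-Y(x'')|$. Choose neighbourhoods $U',U''\subset V$ on which $Y$ stays within $\Delta$ of $Y(x')$ and $Y(x'')$, respectively.

On a short segment through $x'$ in the direction $\nabla p(x')$, the polynomial $p$ takes values on both sides of $p(x')$. The same holds at $x''$. By continuity there is an interval $I$ around $p(x')=p(x'')$ that, for large $m$, is covered by $p_m$ on every sufficiently close parallel segment in $U'$ and in $U''$.

The $p_m$ are uniformly Lipschitz on $V$. Fubini's theorem and the density lower bound thus give $P(U\cap p_m^{-1}(J))\ge c\operatorname{vol}(J)$, for all measurable $J\subset I$ and $U\in\{U',U''\}$.

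Each value $\psi_m(t)$ is at distance at least $2\Delta$ from $Y(x')$ or from $Y(x'')$. One of these alternatives holds on half of $I$. The error is therefore at least $\frac c2\operatorname{vol}(I)\min\{1,\Delta^2\}$, a contradiction. ∎

To prove Theorem 4, apply Theorem 1(2) with $\alpha=\frac14$ and $k=k(\beta,d)$ large enough. Every admissible $f$ with $\|f\|\le n^\beta$ is then within $n^{-2\beta-2}$ of some $e^{\mathrm ip}\in\Phi_k$. Hence $|g(f)-g(e^{\mathrm ip})|_V\le1/n$. The truncated loss is $2$-Lipschitz, so Lemma 6 with $\psi(t)=g(e^{\mathrm it})$ gives the claim. ∎

**The two examples.** Let $d\ge2$ and let $p$ be nonconstant. The level set of $p$ through an interior regular point contains other interior regular points. So $Y(x)=x$ is non-algebraic.

Next consider the surface $\Sigma=\{x^{(2)}=\sin x^{(1)}\}$. If $p$ were constant on $\Sigma$ near the origin, it would be constant on all of $\Sigma$ by analyticity. Every line parallel to the first axis with $|x^{(2)}|<1$ meets $\Sigma$ infinitely often, so $p$ itself would be constant. Hence $p$ has a nonzero tangential derivative at some point of $\Sigma$ interior to $V$. By the implicit function theorem, its level set through that point has regular points on both sides of $\Sigma$. So the label is non-algebraic.

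### D.2 Proof of Theorem 5

If neither condition holds, then $h=2$ and $1/\lambda_n$ is polynomially bounded along a subsequence. Inequality (1) and Theorem 4 then rule out consistency. Now assume that one of the conditions holds, and fix $\varepsilon>0$.

*Step 1: a polynomial code.* Partition $V$ into cubes of diameter at most $\sqrt\varepsilon/2$. Shrink them to disjoint closed cubes that miss probability at most $\varepsilon/(16r_0^2)$. Take a continuous function on $V$ with distinct constant values on these cubes, and a continuous curve $\mathbb R\to V$ that sends each value to the centre of its cube. Their composition has mean squared error at most $\varepsilon/2$. By Weierstrass' theorem, there are a nonconstant polynomial $p$ and a polynomial curve $\psi$ with $\mathbb E|x-\psi(p(x))|^2\le\varepsilon$.

*Step 2: training error.* For $0<\tau\le1$, let
$$g_\tau(z)=e^{(1-|z|^2)/2}\psi(z^{(2)}/\tau).$$
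By (T1), $\|g_\tau\|\le C\tau^{-\deg\psi}$. Suppose that $f$ is admissible and within $\tau^2$ of $(\cos\tau p,\sin\tau p,0,\dots,0)$ on $V$. Then $g_\tau(f(x_i))=\psi(p(x_i))+O(\tau)$, uniformly in $i$.

For $h\ge3$, fix a small $\tau$. Theorem 2 provides such an $f$ with $\|f\|^2\le C\sqrt n$. For $h=2$, take $\tau=\nu^{-\deg(p)/2}$. Lemma 4 applies to $\tau p$ with $K=O(1)$, so both norms are polynomial in $n$, while $\lambda_n$ decays faster than any power.

In both cases $\lambda_n(\|f\|^2+\|g_\tau\|^2)/n\to0$. By the law of large numbers, the minimal objective is w.h.p. at most $2\varepsilon n$. As $\varepsilon$ is arbitrary, the mean training error of $(\hat f,\hat g)$ tends to zero in probability.

*Step 3: generalisation.* By (1), both trained norms are at most $\Omega=\exp(C\log^2n)$. Lemma 1 then gives $|\hat f|_V\le2$. Replace $\hat f$ and $\hat g$ by their Taylor polynomials of degree less than $m=\lceil\log^3n\rceil$. By (T1) and (T4), the errors are at most $C\Omega2^{-m}$, on $V$ and on the ball of radius $3$ respectively.

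Since $\hat g$ is $\Omega$-Lipschitz, the composition $q$ of the two polynomials satisfies
$$|\hat g\circ\hat f-q|_V\le C\Omega^22^{-m}\to0 .$$
The sets $\{x\in V:|x-q(x)|^2>t\}$ are defined by polynomials of degree at most $2m^2$. By (T5), their empirical and true probabilities w.h.p. differ by $o(1)$, uniformly in $q$ and $t$. Integrating over $t\in[0,1]$ shows that $\mathcal L(\hat f,\hat g)$ is at most the mean training error plus $o(1)$. ∎

### D.3 Proof of Corollary 1

By Theorem 5, the first property holds for $\lambda=n_0^{-\log n_0}$ once $n_0$ is large. Keep this $\lambda$ fixed. For all large $n$ we have $\lambda\ge1/n$, so (1) bounds both trained norms by $Cn$. Theorem 4 with $\beta=2$ gives the second property, with a constant $c$ that does not depend on $\lambda$. ∎
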